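\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\uk}{\underline{\kappa}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\avg}{avg}

\title{Minimax Analysis of Clustered Reduced-rank Learning\\
without Codes or Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustered reduced-rank learning (CRL) fits a multivariate model whose
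$p\times m$ coefficient matrix has rank at most $r$ and at most $q$ distinct
rows. Its theory, due to She, Shen and Zhang, rests on a minimax lower bound,
proved with $q$-ary codes, and on an error bound for fixed-point estimators,
proved by chaining over Grassmann manifolds. This paper gives short,
self-contained proofs of both theorems in their full generality. For the lower
bound, the signal class is shown to contain three entire cubes of sign
matrices, and one change of measure applies to all three. For the upper bound,
the supremum of the noise is dominated by an average over a product of two
balls. No packing or covering is constructed. The constants are explicit, and
the lower bound is stronger than the original one: the cost of clustering is
at least of order $p\min(r,\log q)$ for every $q$. In regression with a
well-conditioned design, the two bounds match.
\end{abstract}

\section{Introduction}\label{sec:intro}

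When many responses are modeled together, most features may matter for at least
one of them, and parsimony has to come from somewhere other than zero
coefficients. Consider a response matrix $Y\in\RR^{n\times m}$, a fixed design
$X\in\RR^{n\times p}$ and a loss $l_0(XB;Y)$ for the coefficient matrix
$B\in\RR^{p\times m}$. Extending the equisparsity of \citet{She10},
\citet{SSZ} introduced clustered reduced-rank learning (CRL), which restricts
$B$ to
\begin{equation}\label{eq:class}
\cS(q,r)=\{B\in\RR^{p\times m}:\ B\text{ has at most $q$ distinct rows},\
\rank(B)\le r\}.
\end{equation}
Features with equal rows are thereby merged into $q$ groups, from which $r$
factors are built.

The main statistical result of that work has two halves. Its Theorem~1 is a
minimax lower bound over $\cS(q,r)$ for exponential families. The proof
estimates volumes of Hamming balls, derives a $q$-ary Gilbert--Varshamov bound,
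invokes a multiple-testing theorem from \citet{Tsy}, and optimizes two code
parameters by calculus. Its Theorem~2 bounds the prediction error of every
fixed point of the CRL iteration under a general loss. That proof splits the
stochastic term into three orthogonal pieces and controls them through the
metric entropy of Grassmann manifolds, Dudley's integral and estimates of
Stirling numbers.

A small example shows why codes are unnecessary. Fill the first three columns of
$B$ with arbitrary signs and leave the others zero. However large $p$ is, the
matrix has rank at most $3$ and at most $8$ distinct rows. So $\cS(8,3)$
contains a full cube of dimension $3p$, on which the clustering constraint
restricts nothing. In general one can fill
$\min(r,\lfloor\log_2q\rfloor)$ columns, and the cost of clustering becomes the
cost of estimating that many independent signs per feature.

Our contributions are the following.
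\begin{itemize}
\item The minimax theorem is derived from a single lemma about cubes, proved by
Jensen's inequality. The same lemma handles the clustering term and the
degrees-of-freedom terms, for estimation and for prediction. The resulting
bound dominates the original one for all values of the code parameters, so
there is nothing to optimize.
\item The fixed-point theorem is derived from an averaging inequality for
bilinear forms and a direct count of partitions. The stochastic term is kept
in one piece, and the noise entries may be dependent, as in the original.
\item Together, the bounds show that CRL is rate optimal in well-conditioned
regression, with no need for $q$ to be polynomial in $r$.
\end{itemize}

Section~\ref{sec:model} recalls the model and the estimators.
Section~\ref{sec:theory} states the bounds and relates the arguments to earlier
work, and Section~\ref{sec:concl} concludes. Complete proofs are in the
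appendix. They do not depend on any result from the cited papers.

\emph{Notation and symbols.} We write $\langle\cdot,\cdot\rangle$ for the trace
inner product, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral
norms, and $\cs(A)$ for the column space of $A$. Also $[q]=\{1,\ldots,q\}$,
$a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, and $d=\rank(X)$. As in Section~2
of \citet{SSZ}, the integers $q,r$ satisfy $1\le q\le p$ and $1\le r\le m$
throughout. Theorem numbers in that paper refer to its arXiv version.

\section{Clustered Reduced-rank Models and Estimators}\label{sec:model}

Let $l_0(\eta)=l_0(\eta;Y)$ be differentiable in $\eta\in\RR^{n\times m}$. Its
generalized Bregman function and the symmetrized version are given by
\begin{align*}
\Delta_{l_0}(\eta_1,\eta_2)&=l_0(\eta_1)-l_0(\eta_2)
 -\langle\nabla l_0(\eta_2),\eta_1-\eta_2\rangle,\\
2\bar\Delta_{l_0}(\eta_1,\eta_2)
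 &=\Delta_{l_0}(\eta_1,\eta_2)+\Delta_{l_0}(\eta_2,\eta_1)
 =\langle\nabla l_0(\eta_1)-\nabla l_0(\eta_2),\eta_1-\eta_2\rangle .
\end{align*}
A \emph{global} CRL estimator minimizes $l_0(XB)$ over $\cS(q,r)$. Given an
inverse stepsize $\rho>0$, a \emph{fixed point} is a matrix $\hat B$ that
minimizes $G_\rho(\,\cdot\,;\hat B)$ over $\cS(q,r)$, where
\begin{equation}\label{eq:G}
G_\rho(B;B^-)=l_0(XB^-)+\langle\nabla l_0(XB^-),X(B-B^-)\rangle
 +\frac\rho2\|B-B^-\|_F^2 .
\end{equation}

The lower bounds concern a regular exponential family with dispersion
$\sigma^2$. That is, $Y\sim P_{XB^*}$, where $P_\eta$ has density
$\exp[\{\langle y,\eta\rangle-\Lambda(\eta)\}/\sigma^2]$ with respect to a fixed
measure, and $\eta$ ranges over an open set containing $XB$ for all
$B\in\cS(q,r)$. Here
$l_0(\eta)=\{\Lambda(\eta)-\langle Y,\eta\rangle\}/\sigma^2$. Since $P_\eta$ has
mean $\nabla\Lambda(\eta)$,
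\begin{equation}\label{eq:KL}
\KL(P_\eta\,\|\,P_0)
=\frac{\langle\nabla\Lambda(\eta),\eta\rangle-\Lambda(\eta)+\Lambda(0)}{\sigma^2}
=\Delta_{l_0}(0,\eta).
\end{equation}

The upper bounds need no likelihood. There the effective noise
$E=-\nabla l_0(XB^*)$ is assumed to be sub-Gaussian with scale at most
$\sigma$, meaning that
\begin{equation}\label{eq:subG}
\EE\exp(\langle E,A\rangle^2/\sigma^2)\le2
\quad\text{for every fixed $A$ with }\|A\|_F\le1 .
\end{equation}

\section{Nonasymptotic Statistical Analysis}\label{sec:theory}

\subsection{Minimax lower bounds}

How accurately can any method recover a matrix in $\cS(q,r)$? The answer is
governed by
\[
R(q,r)=(q+m)r+p\,(r\wedge\log q).
\]

\begin{theorem}\label{th:lower}
Consider the exponential family of Section~\ref{sec:model}, with
$p\ge q\ge r\ge2$. For $\kappa,\uk>0$, introduce the conditions
\begin{align}
\sigma^2\Delta_{l_0}(0,XB)&\le\kappa\|B\|_F^2/2,\label{eq:up}\\
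\|X(B_1-B_2)\|_F^2&\ge\uk\,\|B_1-B_2\|_F^2.\label{eq:low}
\end{align}
Let $\hat B$ be an arbitrary estimator.

(a) If \eqref{eq:up} holds on $\cS(q,r)$, then
\[
\sup_{B^*\in\cS(q,r)}\PP\Big\{\|\hat B-B^*\|_F^2\ge
\frac{\sigma^2R(q,r)}{192\,\kappa}\Big\}\ge\frac17 .
\]

(b) If \eqref{eq:up} and \eqref{eq:low} hold on $\cS(q,r)$, then
\[
\sup_{B^*\in\cS(q,r)}\PP\Big\{\|X\hat B-XB^*\|_F^2\ge
\frac{\uk\,\sigma^2R(q,r)}{192\,\kappa}\Big\}\ge\frac17 .
\]

(c) Let $q>d\ge1$, let $X=UDV^T$ be a compact SVD, and put $Z=UD$. If
\eqref{eq:up} and \eqref{eq:low} hold with $Z$ in place of $X$ on the
$d\times m$ matrices of rank at most $r$, then
\[
\sup_{B^*\in\cS(q,r)}\PP\Big\{\|X\hat B-XB^*\|_F^2\ge
\frac{\uk\,\sigma^2\{dr+m(r\wedge d)\}}{64\,\kappa}\Big\}\ge\frac17 .
\]
\end{theorem}

Part (a) implies Theorem~1 of \citet{SSZ}, which we restate as a corollary.
Their additional assumption $r(q\wedge d+m-r)\ge4$ is not needed.

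\begin{corollary}\label{cor:lower}
Assume the conditions of Theorem~\ref{th:lower}(a), and let $I\not\equiv0$ be
nondecreasing on $[0,\infty)$ with $I(0)=0$. There are $c,c'>0$, depending only
on $I$, such that
\[
\inf_{\hat B}\sup_{B^*\in\cS(q,r)}
\EE\, I\Big(\frac{\|\hat B-B^*\|_F^2}{c\,\sigma^2P/\kappa}\Big)\ge c'
\]
for each of the following rates $P$:
\begin{itemize}
\item[(i)] $P=(q+m)r+p(\log q)/(b^2\zeta)$, for any integers $b\ge2$ and
$1\le\zeta\le r$ with $\sum_{i=0}^\zeta\binom ri(b-1)^i\ge q$;
\item[(ii)] $P=(q+m)r+p\{\log(er)-\log\log q\}$, when $8\le q\le e^r$.
\end{itemize}
Under the conditions of Theorem~\ref{th:lower}(b), the same holds with
$\|X\hat B-XB^*\|_F^2/\uk$ in place of $\|\hat B-B^*\|_F^2$.
\end{corollary}

The theorem can be much stronger than the corollary. At $q=\lfloor e^r\rfloor$,
the clustering term in (ii) is of order $p$, whereas that in $R(q,r)$ is of
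order $pr$.

\begin{remark}Designs of small rank. \upshape
Parts (b) and (c) give the prediction bounds in Theorem~A.1 of \citet{SSZ},
with one necessary correction. For $q>d$ the rate printed there is $(d+m)r$.
This equals the rate in (c) when $r\le d$, but it cannot hold for all $r>d$.
In Gaussian regression with $d=1$ and $p=q=r=m$, it would be of order $m^2$,
while least squares has prediction risk $m\sigma^2$.
\end{remark}

\begin{remark}Related lower bounds. \upshape
Clustering costs of the form $p\log q$ were established for graphons by
\citet{GLZ}. For Gaussian noise, identity design and no rank constraint,
\citet{KLTZ} obtained the rate $\min\{p\log(eq)+qm,\,pm\}$, using
Varshamov--Gilbert codes and a Johnson--Lindenstrauss embedding. Applied to $r$
columns, their result already gives the term $p(r\wedge\log q)$ in that
setting. Suitably chosen sign matrices with logarithmically many columns also
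appear in \citet{KV}. These constructions choose well-separated cluster
centers. We take all vertices of a cube as centers and ask for no such
separation.

Our other two cubes are a variant of the binary family that \citet{SSZ} use for
the term $(q+m)r$, and the passage from $X$ to $Z$ is theirs. That packing sets
can be bypassed is known from \citet{Zhang} and \citet{DW}. The change of measure
in Lemma~\ref{lem:cube} is the Donsker--Varadhan inequality, applied in the
manner of \citet{XR}.
\end{remark}

\subsection{Upper error bounds}

Define
\[
P_o(q,r)=(q\wedge d+m)r+(p-q)\log q,\qquad
Q(q,r)=P_o(q,r)\wedge\{(d+m)r\}.
\]

\begin{theorem}\label{th:upper}
Let $B^*\in\cS(q,r)$, assume \eqref{eq:subG}, and let $\delta>0$ and $K\ge0$.

(a) Suppose that for all $B_1,B_2\in\cS(q,r)$,
\begin{equation}\label{eq:reg}
\frac\rho2\|B_1-B_2\|_F^2\le2\bar\Delta_{l_0}(XB_1,XB_2)
-\frac\delta2\|X(B_1-B_2)\|_F^2+K\sigma^2P_o(q,r).
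\end{equation}
Then every fixed point $\hat B$ satisfies
\begin{equation}\label{eq:upper}
\EE\|X\hat B-XB^*\|_F^2\le\frac{192\,\sigma^2}{\delta^2}\,Q(q,r)
+\frac{4K\sigma^2}{\delta}\,P_o(q,r).
\end{equation}

(b) Suppose instead that
$\Delta_{l_0}(XB_1,XB_2)\ge\delta\|X(B_1-B_2)\|_F^2/2$ on $\cS(q,r)$. Then every
global CRL estimator satisfies \eqref{eq:upper} with $K=0$.
\end{theorem}

The right-hand side of \eqref{eq:upper} is at most
$196(K\delta\vee1)\sigma^2P_o(q,r)/\delta^2$. Thus (a) and (b) give Theorems~2
and~3 of \citet{SSZ} under their hypotheses.

\begin{remark}Related upper bounds. \upshape
The deterministic first step, inequality \eqref{eq:basic} below, follows
\citet{SSZ}. The simplification lies in the stochastic term. Averaging a
bilinear form over perturbations of its arguments is a PAC-Bayesian device
\citep{CG}, and \citet[Section~2.1]{Zhi} carries it out with uniform measures
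on Euclidean balls to bound a spectral norm. Lemma~\ref{lem:avg} adapts this
idea to matrices of any given rank, by pairing a Frobenius ball with a
spectral-norm ball. It replaces both Dudley's integral and the nets of low-rank
matrices \citep{CP} that one could otherwise use.
\end{remark}

\begin{remark}Minimax optimality. \upshape
We always have $Q(q,r)\le R(q,r)$. Indeed, $P_o(q,r)\le R(q,r)$ if
$\log q\le r$, and $(d+m)r\le(p+m)r\le R(q,r)$ otherwise. Now let $Y-XB^*$ have
independent $N(0,\sigma^2)$ entries, let $2\le r\le q\wedge d$, and assume the
conditions of Theorem~\ref{th:lower}(b) or (c). For the loss
$\|Y-XB\|_F^2/2$, Theorem~\ref{th:upper}(b) applies with $\delta=1$ and noise
scale $\sqrt{8/3}\,\sigma$. Therefore
\[
\frac{\uk}{1344\,\kappa}\,\sigma^2Q(q,r)\le
\inf_{\hat B}\sup_{B^*\in\cS(q,r)}\EE\|X\hat B-XB^*\|_F^2
\le512\,\sigma^2Q(q,r).
\]
When $\kappa/\uk$ is bounded, CRL attains the minimax rate however large $q$ is
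relative to $r$.
\end{remark}

\section{Conclusions}\label{sec:concl}

Both halves of the minimax theory of CRL come down to Jensen's inequality. It is
applied once on a cube of sign matrices inside the signal class, and once on a
product of balls containing the factors of the normalized error. This recovers
the lower bound and the fixed-point bound of \citet{SSZ} with explicit constants
and closes the gap between them in well-conditioned regression. Their results on
algorithmic convergence and parameter tuning are separate, and we have not
revisited them.

\appendix
\numberwithin{equation}{section}
\section{Technical Details}

\subsection{Proofs of the minimax lower bounds}

We begin with the cost of estimating a vertex of a cube.

\begin{lemma}\label{lem:cube}
Fix $N\ge1$ positions in the coefficient matrix and put
$a=\sigma/(2\sqrt\kappa)$. Let $\cH$ consist of the $2^N$ matrices with entries
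$\pm a$ at these positions and zeros elsewhere. Suppose that \eqref{eq:up} holds
on $\cH$, and that a matrix $T$ and a number $\tau>0$ satisfy
$\|T(B_1-B_2)\|_F^2\ge\tau\|B_1-B_2\|_F^2$ on $\cH$. Then, for every estimator
$\hat M$ of $TB$,
\[
\max_{B\in\cH}P_{XB}\Big\{\|\hat M-TB\|_F^2\ge
\frac{\tau\sigma^2N}{32\,\kappa}\Big\}\ge\frac17 .
\]
\end{lemma}

\begin{proof}
Draw $B$ uniformly from $\cH$, and then $Y$ from $P_{XB}$. Let
$\tilde B=\tilde B(Y)$ minimize $\|\hat M-T\tilde B\|_F$ over $\cH$, with ties
broken in a fixed order, and let $H$ count the entries where $\tilde B$ and $B$
differ. By the triangle inequality,
\begin{equation}\label{eq:round}
\|\hat M-TB\|_F^2\ge\tfrac14\|T(\tilde B-B)\|_F^2\ge\tau a^2H .
\end{equation}

Let $L=(dP_{XB}/dP_0)(Y)$, which is positive. By \eqref{eq:KL} and
\eqref{eq:up}, $\EE\log L\le\kappa a^2N/(2\sigma^2)=N/8$. Reweighting by $1/L$
gives the law under which $Y\sim P_0$ is independent of the uniform $B$. Under
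that law $H$ is Binomial$(N,1/2)$. Jensen's inequality therefore yields
\[
\exp\{\EE(N/2-H-\log L)\}\le\EE\big(e^{N/2-H}/L\big)=\cosh(1/2)^N\le e^{N/8},
\]
so $\EE H\ge N/4$. Since $H\le N$, we also have
$\EE H\le N/8+(7N/8)\,\PP(H\ge N/8)$. Hence $\PP(H\ge N/8)\ge1/7$. This
probability is an average over $B\in\cH$, and the claim follows from
\eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $k=r\wedge\lfloor\log_2q\rfloor$, and let the positions form an upper-left
block of one of the following three shapes. In each case
$\cH\subset\cS(q,r)$:
\[
\begin{array}{c|c|c|c}
\text{block}&\text{distinct rows}&\text{rank}&\text{number of positions}\\ \hline
p\times k&\le2^k\le q&\le k\le r&\ge p(r\wedge\log q)/2\\
(q-1)\times r&\le q&\le r&\ge qr/2\\
(r-1)\times m&\le r\le q&\le r-1&\ge mr/2
\end{array}
\]
The largest block has $N\ge R(q,r)/6$. Lemma~\ref{lem:cube} gives (a) when $T$
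is the identity and $\tau=1$, and gives (b) when $T=X$ and $\tau=\uk$.

For (c), choose $d$ linearly independent columns of $V^T$. Every
$C\in\RR^{d\times m}$ equals $V^TB$ for a matrix $B$ supported on the
corresponding $d$ rows. This $B$ has the same rank as $C$, has at most
$d+1\le q$ distinct rows, and satisfies $XB=ZC$. So the model with design $Z$
and $\rank(C)\le r$ is a submodel of the given one. Apply
Lemma~\ref{lem:cube} to it with $T=Z$, $\tau=\uk$, $\hat M=X\hat B$, and the
larger of the blocks $d\times r$ and $(r\wedge d)\times m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
In case (i), $q\le\sum_{i=0}^r\binom ri(b-1)^i=b^r$, so $\log q\le rb^2$ and
$(\log q)/(b^2\zeta)\le r\wedge\log q$. In case (ii),
\[
0<\log(er)-\log\log q\le1+\log r\le r\wedge(2\log q).
\]
Either way $0<P\le2R(q,r)$. Choose $t_0>0$ with $I(t_0)>0$ and set
$c=1/(384\,t_0)$. On the event in Theorem~\ref{th:lower}(a), or (b) for
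prediction, the argument of $I$ is at least $t_0$. So $c'=I(t_0)/7$ works.
\end{proof}

\subsection{Proof of the upper error bounds}

We prove Theorem~\ref{th:upper}, omitting the arguments $(q,r)$ from $P_o$ and
$Q$. Put $\hat A=X(\hat B-B^*)$. For a fixed point, the inequality
$G_\rho(\hat B;\hat B)\le G_\rho(B^*;\hat B)$ followed by \eqref{eq:reg} gives
\[
\langle\nabla l_0(X\hat B),\hat A\rangle\le\frac\rho2\|\hat B-B^*\|_F^2
\le\langle\nabla l_0(X\hat B)+E,\hat A\rangle
-\frac\delta2\|\hat A\|_F^2+K\sigma^2P_o,
\]
that is,
\begin{equation}\label{eq:basic}
\frac\delta2\|\hat A\|_F^2\le\langle E,\hat A\rangle+K\sigma^2P_o .
\end{equation}
For a global estimator,
$\Delta_{l_0}(X\hat B,XB^*)=l_0(X\hat B)-l_0(XB^*)+\langle E,\hat A\rangle
\le\langle E,\hat A\rangle$, so in case (b) inequality \eqref{eq:basic} holds
with $K=0$. Two lemmas, proved below, control the stochastic term.

\begin{lemma}\label{lem:avg}
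Assume \eqref{eq:subG}. For a fixed subspace $\cU\subset\RR^n$ of dimension
$s$, let
\[
W_\cU=\sup\{|\langle E,A\rangle|:\ \cs(A)\subset\cU,\ \rank(A)\le2r,\
\|A\|_F\le1\}.
\]
Then $\EE\exp\{W_\cU^2/(16\sigma^2)\}\le2^{2r(s+m)+1}$.
\end{lemma}

\begin{lemma}\label{lem:count}
There are at most $q^{2(p-q)}$ partitions of $[p]$ into $q$ nonempty blocks.
\end{lemma}

For such a partition $\pi$, let $\cU_\pi$ be spanned by $\cs(XB^*)$ and the $q$
vectors obtained by summing the columns of $X$ within each block. Then
$\cU_\pi\subset\cs(X)$, and $\dim\cU_\pi\le2(q\wedge d)$ because
$\rank(B^*)\le q$. The rows of $\hat B$ are constant on the blocks of some $\pi$,
since clusters can be split until there are exactly $q$. For this $\pi$ we have
$\cs(\hat A)\subset\cU_\pi$, and also $\rank(\hat A)\le2r$. Hence, with
$W=\max_\pi W_{\cU_\pi}$,
\[
\langle E,\hat A\rangle\le W\|\hat A\|_F
\le\frac\delta4\|\hat A\|_F^2+\frac{W^2}\delta,
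\]
and \eqref{eq:basic} gives
\begin{equation}\label{eq:det}
\|\hat A\|_F^2\le4W^2/\delta^2+4K\sigma^2P_o/\delta .
\end{equation}
Bounding the maximum by a sum, and using the two lemmas and $2^4<e^3$, we get
\[
\EE\exp\{W^2/(16\sigma^2)\}\le q^{2(p-q)}\,2^{4(q\wedge d)r+2mr+1}\le e^{3P_o}.
\]
Since $W\le W_{\cs(X)}$, Lemma~\ref{lem:avg} also bounds this expectation by
$e^{3(d+m)r}$. By Jensen's inequality $\EE W^2\le48\sigma^2Q$, and
\eqref{eq:det} yields \eqref{eq:upper}. \qed

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The pairs $(S,V)\in\RR^{n\times2r}\times\RR^{m\times2r}$ with
$\cs(S)\subset\cU$ form a vector space of dimension $J=2r(s+m)$. In this space
define
\[
\cK=\{(S,V):\|S\|_F\le1,\ \|V\|_2\le1\},\qquad
f(S,V)=\frac{\langle E,SV^T\rangle}{4\sigma},
\]
and let $\avg$ denote averaging with respect to Lebesgue measure. Every $A$ in
the definition of $W_\cU$ equals $SV^T$ for some $(S,V)\in\cK$: take for $V$ an
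orthonormal basis of the row space of $A$, padded with zero columns, and set
$S=AV$.

The function $f$ is bilinear, and $\cK$ is a product of two balls centered at
zero. So $f(x)$ equals the average of $f$ over $x+\cK$. For $x\in\cK$, the set
$x+\cK$ lies in $2\cK$ and occupies a fraction $2^{-J}$ of its volume. By
Jensen's inequality,
\[
e^{f(x)^2}\le\avg_{x+\cK}e^{f^2}\le2^J\avg_{2\cK}e^{f^2}.
\]
The right-hand side does not depend on $x$, so it bounds
$\exp\{W_\cU^2/(16\sigma^2)\}$. At each point of $2\cK$ we have
$\|SV^T\|_F\le\|S\|_F\|V\|_2\le4$, and thus $\EE e^{f^2}\le2$ by
\eqref{eq:subG}. Taking the expectation inside the average completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Call the least element of a block its leader, and number the blocks in the order
of their leaders. Let $j_1<\cdots<j_{p-q}$ be the remaining elements. For each
$i$, record the number of the block containing $j_i$, and also $j_i-i$, which
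is the number of leaders before $j_i$. Both lie in $[q]$. These $p-q$ pairs
determine the $j_i$, hence the leaders, and hence the partition.
\end{proof}

\end{document}
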